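# A Sharp Threshold for Completing Big Low-Rank Matrices in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We first describe an algorithm for matrix completion, and then prove that, to leading order, it needs no more entries than any other method, efficient or not. The unknown matrix is a product of two Gaussian factors, of any rank $1\le r\le n^{1-\varepsilon}$. For an $n\times n$ matrix with $r\ge 3.26\log n$, the algorithm converges linearly to the exact matrix from $(2+\varepsilon)nr$ random entries, while no method succeeds with $(2-\varepsilon)nr$. For smaller ranks, the threshold is the rate at which every row and column receives $r$ entries.

## 1. Problem Setting and Algorithm

Tan et al. (2014) apply their analysis of Riemannian Pursuit to matrix completion through a restricted isometry property, which requires a sampling rate of order at least $r^2\log(n)/m$. Riemannian solvers are used far below this rate. The usual benchmark draws Gaussian factors and reveals a small multiple of the $r(m+n-r)$ degrees of freedom (Vandereycken, 2013). We determine how small this *oversampling factor* can be for an efficient algorithm.

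Fix $\varepsilon\in(0,1)$, and let $n\to\infty$ with $\varepsilon n\le m\le n$ and $1\le r\le n^{1-\varepsilon}$. Let $M=UV^{\mathsf T}$, where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have independent standard Gaussian entries and rows $u_i,v_j$. Each entry belongs to the observed set $\Xi$ independently with probability $p$.

Recovery needs as many entries as degrees of freedom, and it needs $r$ entries in each column. Accordingly, let $\phi(x)=1-x+x\log x$, let $d_*>r$ solve $d_*\phi(r/d_*)=\log n$, and define

$$p_*=\max\Big\{\frac{r(m+n)}{mn},\ \frac{d_*}{m}\Big\}.$$

The algorithm has two phases. The first is alternating ridge regression. Given vectors $x_j\in\mathbb R^r$ for the columns, row $i$ computes

$$w_i=\Big(\sum_j x_jx_j^{\mathsf T}+\lambda rI\Big)^{-1}\sum_j M_{ij}x_j,\tag{1}$$

where the sums run over its observed entries. Near $p_*$ we cannot afford new entries in each round. Instead, Algorithm 1 deletes a small group of rows and recomputes all earlier rounds without it. The deleted rows are then independent of the $x_j$, yet they keep almost all their entries. The parameters are set in Section 4.4.2.

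---

**Algorithm 1** Features$(I,J,t)$: vectors for the rows in $I$, computed from the entries in $I\times J$.

1. Reserve a set $J_a\subset J$ of $|J|/K$ columns. Split $I$ into $K$ equal groups.
2. For each group $g$, compute column vectors $x_j$ from the submatrix $(I\setminus g)\times(J\setminus J_a)$. Use Lemma 7 if $t=0$. Otherwise call Features at depth $t-1$, with rows and columns exchanged.
3. For each group $g$ and each $i\in g$, compute $w_i$ from that group's $x_j$ by (1).
4. Use the columns in $J_a$ to bring the groups into common coordinates by (10), and return the result.

---

The second phase runs the Gauss–Newton iteration (6), with an absolute-value loss, on all observed entries.

## 2. Main Theoretical Results

We write "whp" for "with probability $1-o(1)$".

**Proposition 1.** *If $p\le(1-\varepsilon)p_*$, every estimator equals $M$ with probability $o(1)$.*

**Theorem 1.** *Let $p\ge(1+\varepsilon)p_*$. Given $r,p,\varepsilon$ and the observed entries, a randomized algorithm produces matrices $X^1,X^2,\dots$ such that, whp,*

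$$\max_{i,j}|X^t_{ij}-M_{ij}|\le n^4\,2^{-t}\qquad\text{for all }t\ge1 .$$

*Computing $X^t$ takes $C_\varepsilon(nt)^{O(1)}$ arithmetic operations, with an absolute exponent.*

For square matrices the two terms of $p_*$ cross at $r=\log n/(1-\log2)$. Above this rank, every fixed oversampling factor greater than one suffices.

Guarantees for efficient exact completion go back to Candès & Recht (2009) and Keshavan et al. (2010). For $\mu$-incoherent matrices, recent work reaches the order $\mu rn\log n$ with the nuclear norm (Hariri, 2026; Yan et al., 2026) and comes close with Riemannian methods (Cai et al., 2026). That order is necessary in the worst case (Candès & Tao, 2010). For well-spread subspaces such as ours, Kelner et al. (2023) use $nr^{1+o(1)}$ entries up to logarithmic factors. For Gaussian factors, Theorem 1 replaces $rn\log n$ by $n(r+\log n)$ and gives the exact constant.

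Efficient recovery near the degrees of freedom has been predicted by replica calculations (Kabashima et al., 2016). It has been observed numerically for completion (Zilber & Nadler, 2022) and for dense measurements (Romanov & Gavish, 2018). The closest rigorous result we know is that of Peled & Peleg (2024). They found the same two regimes for the rigidity of random graphs with $p=o(n^{-1/2})$, which concerns local uniqueness and gives no reconstruction algorithm.

Several ideas in the proof have earlier sources. Deleting vertices before belief propagation follows Mossel et al. (2016), and Gamarnik & Misra (2016) study a message-passing form of alternating least squares. Lemma 7 is related to the self-avoiding walk estimators of Hopkins & Steurer (2017). Lemma 8 uses the resolvent calculus for ridge regression (Dobriban & Wager, 2018). The second phase is a prox-linear method in the sense of Charisopoulos et al. (2021).

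Theorem 1 has limits. Gaussian factors give a nearly flat spectrum, and ill-conditioned matrices are not covered. The constant $C_\varepsilon$ is very large, and the theorem does not describe Riemannian Pursuit itself.

## 3. Proof of Proposition 1

Consider the projection from the manifold of rank-$r$ matrices to the entries in $\Xi$. Suppose its differential has a nontrivial kernel everywhere. Near almost every point the differential has constant rank, so the fibers have positive dimension. An estimator is correct on at most one point of each fiber, hence on a null set by Fubini's theorem. It remains to show that the kernel is nontrivial whp.

If $p_*=r(m+n)/(mn)$, then whp $|\Xi|<r(m+n-r)$, and we are done.

Otherwise $d_*\ge(1+\varepsilon)r$, which forces $d_*=O(\log n)$. By monotonicity we may take $pm=d:=\max\{r,(1-\varepsilon)d_*\}$. The function $d\mapsto d\phi(r/d)$ is convex and vanishes at $r$, so $d\phi(r/d)\le(1-\varepsilon)\log n$. By Stirling's formula, a column has exactly $r-1$ observed entries with probability at least $n^{-1+\varepsilon-o(1)}$. The columns are independent, so whp some column $j$ does. Moving $v_j$ orthogonally to the corresponding $r-1$ vectors $u_i$ changes $M$ but no observed entry. □

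## 4. Proof of Theorem 1

### 4.1. Key Lemmas

Constants $c,C$ depend only on $\varepsilon$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on other fixed parameters, and for matrices they refer to the operator norm $\|\cdot\|$. Angle brackets $\langle\cdot\rangle$ denote the average over a family of vectors.

We freely use net arguments and the VC inequality (Vershynin, 2018), symmetrization and contraction (Boucheron et al., 2013), and the matrix Bernstein inequality (Tropp, 2012). We also need the Mecke formula and the Poincaré inequality.

**Lemma 1** (Last & Penrose, 2017)**.** *Let $\Pi$ consist of a Poisson number, with mean $D$, of i.i.d. points, and let $\omega$ be one more independent point. Then*

$$\mathbb E\sum_{\omega'\in\Pi}f(\omega',\Pi)=D\,\mathbb Ef(\omega,\Pi+\omega),\qquad \operatorname{Var}F(\Pi)\le D\,\mathbb E\big(F(\Pi+\omega)-F(\Pi)\big)^2 .$$

Call a family of between $\Omega(n)$ and $2n$ vectors $z_i$ of dimension $O(r)$ *regular* if

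$$\Big\|\sum_{i\in S}z_iz_i^{\mathsf T}\Big\|=O\Big(r+|S|\log\frac{2en}{|S|}\Big)\quad\text{for all }S,\tag{2}$$

$$\sup_{\|H\|\le1}\big\langle\,|z^{\mathsf T}Hz-\langle z^{\mathsf T}Hz\rangle|\,\big\rangle=o(r).\tag{3}$$

Regularity is preserved by every linear map of norm $O(1)$, even one that depends on the family.

**Lemma 2.** *Let $r\to\infty$ and $r=o(n)$. Let $z=F\nu$, where $\nu$ is standard Gaussian and $F$ is an independent matrix with $O(r)$ rows and columns. Suppose $\|F\|=O(1)$ and $\operatorname{Var}\operatorname{tr}(F^{\mathsf T}HF)=O(r)$ for $\|H\|\le1$. Then $\operatorname{Var}(z^{\mathsf T}Hz)=O(r)$. A family of independent copies of $z$, of the size above, is whp regular, with $\langle zz^{\mathsf T}\rangle=\mathbb Ezz^{\mathsf T}+o(1)$.*

*Proof.* The variance bound follows by conditioning on $F$. The vector $z$ is subgaussian with norm $O(1)$. A net argument gives the last claim and, with a union bound over $S$, also (2).

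Put $\Sigma=\mathbb Ezz^{\mathsf T}$. Symmetrization and contraction, with random signs $\epsilon_i$, give

$$\mathbb E\sup_{\|H\|\le1}\langle|z^{\mathsf T}Hz-\operatorname{tr}H\Sigma|\rangle\le O(\sqrt r)+4\,\mathbb E\|\langle\epsilon(zz^{\mathsf T}-\Sigma)\rangle\|_* .$$

The nuclear norm is at most $O(\sqrt r)$ times the Frobenius norm, whose mean is $O(r/\sqrt n)$. The right side is therefore $o(r)$, which gives (3). □

### 4.2. Notation and a Reduction

By discarding and duplicating observations at random, we may assume that each entry is observed a Poisson number of times, with mean $p=(1+\varepsilon)p_*$. We view $\Xi$ as a bipartite multigraph on the rows and columns.

Put $d=pm$, so that $\log n\le d\le C(r+\log n)$ and $r/d\le1/(1+\varepsilon)$. Convexity gives $d\phi(r/d)\ge(1+\varepsilon)\log n$. By uniform continuity, a small constant $c_0<1/8$ satisfies $d\phi(r/d+3c_0)\ge(1+\varepsilon/2)\log n$. By the Chernoff bound, whp every vertex has at least $r+3c_0d$ distinct neighbors.

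If $r<c_0d$, the algorithm adds Gaussian factors of its own to raise the rank to $\lceil c_0d\rceil$, and subtracts them at the end. We may therefore assume

$$c\log n\le r\le Cn^{1-\varepsilon},\qquad \alpha_1:=\frac r{pn}\ge c,\quad \alpha_2:=\frac r{pm}\ge c,\quad \alpha_1+\alpha_2\le\frac1{1+\varepsilon},\tag{4}$$

and that whp every vertex has at least $(1+c_0)r$ distinct neighbors.

By Lemma 2, the rows of $U$ and of $V$ are whp regular, with second moment $I+o(1)$. In particular they have norm at most $R\sqrt r/2$ for a constant $R$.

For a given vertex, let $\mathbf V$ be the matrix that lists the factors of its neighbors, with one row per edge. With probability $1-n^{-200}$, all edge multiplicities are at most $C$, and at every vertex

$$\mathbf V\text{ has at most }Cr\text{ rows},\qquad\|\mathbf V\|\le C\sqrt r.\tag{5}$$

For an $m\times n$ matrix $H$, let

$$\|H\|_1=\frac1{mn}\sum_{i,j}|H_{ij}|,\qquad\|H\|_\Xi=\frac1{pmn}\sum_{e\in\Xi}|H_e| .$$

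We regard a pair $\theta=(a,b)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$ as one matrix with a row $\theta_x$ for each vertex $x$. With $k=\lceil nr^{-2/3}\rceil$, define

$$|\theta|_1=\frac1n\sum_x\|\theta_x\|,\qquad\|\theta\|_\diamond=\max\Big\{\frac{\|\theta\|}{\sqrt n},\ \max_{|S|=k}\frac1{k\sqrt r}\sum_{x\in S}\|\theta_x\|\Big\}.$$

Write $\Theta^*=(U,V)$, and let $\mathcal T\theta=aV^{\mathsf T}+Ub^{\mathsf T}$ be the tangent vector at $M$ defined by $\theta$. For $\Theta=(A,B)$, put $f(\Theta)=\|AB^{\mathsf T}-M\|_\Xi$. For invertible $Q$, put $\Theta\cdot Q=(AQ^{\mathsf T},BQ^{-1})$, which has the same product as $\Theta$.

### 4.3. Proof of Theorem 1 from Three Bounds

We need bounds on the initial error, on the second-order term of a step, and on the distance to an exact factorization. We state them here and prove them in Section 4.4.

**Lemma 3.** *For every fixed $\delta>0$, the first phase computes a pair $\Theta^0=(\widehat U,\widehat V)$ such that whp $\|\Theta^0-(UO,VO)\|_\diamond\le\delta^2$ for some orthogonal $O$.*

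The events used in the second phase are invariant under $O$, so we take $O=I$ there.

**Lemma 4.** *Whp, every $\theta=(a,b)$ with row norms at most $4R\sqrt r$ and $\|\theta\|_\diamond\le\eta\le1$ satisfies*

$$\|ab^{\mathsf T}\|_\Xi+\|ab^{\mathsf T}\|_1\le C(\sqrt\eta+r^{-1/10})\,|\theta|_1 .$$

Let $\mathcal C$ be the convex set of pairs $\Theta$ with $\|\Theta-\Theta^0\|_\diamond\le\delta$ and row norms at most $R\sqrt r$. The *normalization* of $\Theta=(A,B)\in\mathcal C$ is $\Theta'=(A',B')=\Theta\cdot(\widehat V^{+}B)$. Since $\|\widehat V^+B-I\|\le C\delta$, it has row norms at most $2R\sqrt r$ and satisfies

$$\|\Theta'-\Theta^*\|_\diamond\le C\delta,\qquad \widehat V^{\mathsf T}(B'-\widehat V)=0 .$$

**Lemma 5.** *There is $C_1=C_1(\varepsilon)$ such that, for every sufficiently small fixed $\delta$, the following holds whp. For every $\Theta\in\mathcal C$, some $\widetilde\Theta\in\mathcal C$ with product $M$ satisfies $|\widetilde\Theta-\Theta'|_1\le C_1f(\Theta)$.*

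*Proof of Theorem 1.* Put $\mu=\delta^{1/4}$ and start at any point of $\mathcal C$. From $\Theta$, move to $\Theta'+h$, where $h=(a,b)$ solves the convex problem

$$\min_{\Theta'+h\in\mathcal C}\ \|A'B'^{\mathsf T}+aB'^{\mathsf T}+A'b^{\mathsf T}-M\|_\Xi+\mu|h|_1 .\tag{6}$$

Every feasible $h$ has $\|h\|_\diamond\le C\delta$. For small $\delta$, Lemma 4 gives $\|ab^{\mathsf T}\|_\Xi\le\mu|h|_1$. Hence $f(\Theta'+h)$ is at most the objective in (6).

At $h=\widetilde\Theta-\Theta'$, the matrix inside the norm in (6) equals $-ab^{\mathsf T}$. By Lemma 5, the optimal value is therefore at most $2\mu C_1f(\Theta)$. Fix $\delta$ so that $2\mu C_1\le1/4$.

We solve the $t$-th problem to additive accuracy $2^{-t}$ by the ellipsoid method. The successive values of $f$ satisfy $f_t\le f_{t-1}/4+2^{-t}$ and $f_0\le Cr$, so $f_t\le Cr2^{-t}$.

Let $X^t$ be the product of the $t$-th pair. All factors involved have operator norm at most $C\sqrt n$, so Lemma 5 gives $\|X^t-M\|_1\le Cf_t$. Multiplying by $mn$ bounds the largest entry. The cost of the first phase is counted in Section 4.4.2. □

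### 4.4. Proofs of the Three Bounds

#### 4.4.1. Key Lemmas for the First Phase

All statements here also hold with rows and columns exchanged.

Suppose vectors $Y_j$ are attached to a set $J$ of at least $cn$ columns. Put

$$\Gamma(Y)=\langle Yv^{\mathsf T}\rangle,\qquad\Psi(Y)=\langle r^{-1}\|v\|^2\,YY^{\mathsf T}\rangle,\qquad\rho=\max_j\|Y_j\| .$$

A set of rows is *fresh* if their factors and their edges to $J$ are independent of $(Y_j,v_j)_{j\in J}$. We condition on the latter family. Fresh rows are then i.i.d. Each has a Gaussian factor $u$ and a Poisson number, with mean $D=p|J|$, of independent uniform neighbors in $J$. Write $\alpha=r/D$.

By Markov's inequality, we may assume that (5) fails with conditional probability at most $n^{-100}$. Events this rare change each expectation below by less than $n^{-10}$, so we discard them when we need almost sure bounds.

For a fresh row $i$, consider the linear statistic

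$$\xi=\frac1D\sum_jM_{ij}Y_j=\frac1D\mathbf Y^{\mathsf T}\mathbf Vu,$$

where $\mathbf Y$ lists the neighbors' vectors. Lemma 1 and $\mathbb E\|u\|^2uu^{\mathsf T}=(r+2)I$ give

$$\mathbb E\xi u^{\mathsf T}=\Gamma,\qquad\mathbb E\xi\xi^{\mathsf T}=\Gamma\Gamma^{\mathsf T}+\alpha\Psi,\qquad\mathbb E\,r^{-1}\|u\|^2\xi\xi^{\mathsf T}=(1+2/r)\,\mathbb E\xi\xi^{\mathsf T}.\tag{7}$$

By (5), $\|\mathbf Y^{\mathsf T}\mathbf V\|_F\le C\rho D$. Hence $\|\xi\|\le\rho\log n$ outside a negligible event.

**Lemma 6.** *Suppose the $Y_j$ have dimension at most $n$, $\langle YY^{\mathsf T}\rangle=O(1)$ and $\rho^2\le n/\log^4n$. From $\Omega(n)$ fresh rows one can whp estimate $\Gamma(Y)\Gamma(Y)^{\mathsf T}$ with error $o(1)$.*

*Proof.* Split the edges of each fresh row at random into two halves, and form their statistics $\xi,\xi'$, with $D/2$ in place of $D$. These are independent given $u$, so $\mathbb E\xi\xi'^{\mathsf T}=\Gamma\Gamma^{\mathsf T}$. By (7), both have second moment $O(1)$. By matrix Bernstein, the average of $\xi\xi'^{\mathsf T}$ has error $O(\sqrt\eta+\eta)$, where $\eta=\rho^2\log^3(n)/n=o(1)$. □

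The next lemma supplies a starting point. It treats the factors of a few columns as symbolic unknowns and propagates them linearly.

**Lemma 7.** *Take a fixed submatrix that keeps at least a fraction $1-\varepsilon/16$ of the rows and of the columns. From its observed entries one can compute in polynomial time vectors $x_j\in\mathbb R^r$ for its columns such that, whp,*

$$\langle xx^{\mathsf T}\rangle\preceq I,\qquad\|x_j\|^2\le Cr,\qquad\sigma_{\min}(\Gamma(x))\ge c .$$

*Proof.* Put aside $\varepsilon m/100$ rows, and a set $J_0$ of $L=\lfloor n/\log^5n\rfloor$ columns. Let $T'$ be an even integer of size $C\log\log n$, and let $K'=\lceil100T'/\varepsilon\rceil$.

We define vectors of level $t$ recursively, on columns for even $t$ and on rows for odd $t$. At level $0$, on the current column set $J\supset J_0$, put $Y_j=(|J|/L)v_j$ for $j\in J_0$ and $Y_j=0$ otherwise. At level $t\ge1$, split the current side, excluding $J_0$, into $K'$ groups. For each group, compute level $t-1$ with that group deleted, and give each vertex of the group its statistic $\xi$. The group is fresh for these vectors.

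The recursion has $n^{o(1)}$ nodes. Each keeps a fraction $1-\varepsilon/8$ of both sides, so $\alpha\le1-c$ by (4). At level $t$ we have $\rho\le C\sqrt r\log^{5+t}n=\sqrt r\,n^{o(1)}$.

At level $0$, $\|\Gamma-I\|\le n^{-\varepsilon/3}$ and $\|\Psi\|\le C\log^5n$. As long as $\|\Gamma\|,\|\Psi\|\le n^{o(1)}$, matrix Bernstein shows that the group averages of the three matrices in (7) are within $n^{-\varepsilon/3}$ of their means, with failure probability $O(n^{-10})$. By induction, at every node of level $t$,

$$\|\Gamma-I\|\le(t+1)n^{-\varepsilon/3},\qquad\|\Psi\|\le\psi_t,\quad\text{where }\psi_t=2+(1-c)\psi_{t-1},\ \ \psi_0=C\log^5 n .$$

The vectors of level $T'$, extended by zero on $J_0$, therefore satisfy $\Gamma(Y)=I+o(1)$ and $\langle YY^{\mathsf T}\rangle\preceq CI$.

The algorithm does not know these vectors. However, the matrix with rows $Y_j$ equals $\Phi V_{J_0}$, where $\Phi$ has $L$ columns and is computed from the data by the same recursion. Let $Z_j$ be the rows of a basis of the range of $\Phi$, scaled so that $\langle ZZ^{\mathsf T}\rangle=I$. Then $Y_j=PZ_j$ with $\|P\|\le C$. Since $P\,\Gamma(Z)=I+o(1)$, we get $\sigma_r(\Gamma(Z))\ge c$.

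Setting the vectors in a set $S$ to zero changes $\Gamma$ by at most $\|V_S\|/\sqrt{|J|}$. Do this for all $j$ with $\|Z_j\|^2>n/\log^4n$. These form a fraction at most $1/\log n$, so the change is $o(1)$ by (2).

Apply Lemma 6 with the rows put aside. Let $x_j$ be the coordinates of $Z_j$ along the top $r$ eigenvectors of the symmetrized estimate. By Weyl's inequality, $\sigma_{\min}(\Gamma(x))\ge c-o(1)$.

Finally, set $x_j$ to zero whenever $\|x_j\|^2>C'r$. This affects a fraction at most $1/C'$. For large $C'$, it changes $\Gamma(x)$ by at most $c/2$, again by (2). □

Say that vectors $x_j\in\mathbb R^r$ have *quality* $q\in(0,1)$ if the family $(x_j,v_j)$ is regular and, for some orthogonal $O$,

$$\langle xx^{\mathsf T}\rangle=I+o(1),\qquad\Gamma(x)=\sqrt q\,O+o(1).$$

Let $q'=F_\alpha(q)$ be the unique root in $(0,1)$ of$$\alpha q'(1-qq')=q(1-q').\tag{8}$$

**Lemma 8.** *Apply (1) to $\Omega(n)$ fresh rows, with $\alpha\in(0,1)$ fixed, and give each row an independent standard Gaussian $\nu_i\in\mathbb R^r$. In both cases below, whp the family $(w_i,u_i,\nu_i)$ is regular, its second moment is within $o(1)$ of its expectation, and the stated bounds hold.*

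*(a) If the $x_j$ are as in Lemma 7 and $\lambda=\lambda(\varepsilon)$ is large, then $\sigma_{\min}\langle wu^{\mathsf T}\rangle\ge c$ and $\langle ww^{\mathsf T}\rangle\preceq CI$.*

*(b) If the $x_j$ have quality $q$ and $\lambda=(1-q)/q$, then*

$$\langle wu^{\mathsf T}\rangle=q'\sqrt q\,O+o(1),\qquad\langle ww^{\mathsf T}\rangle=qq'I+o(1).$$

*Moreover, all but a fraction $r^{-3/4}$ of the rows satisfy $\|w_i/\sqrt{qq'}-Ou_i\|^2\le3(1-\sqrt{q'})r$.*

*Proof.* Let $\mathbf X$ list the neighbors' vectors. Then $w=Wu$, where

$$G=(\mathbf X^{\mathsf T}\mathbf X/r+\lambda I)^{-1},\qquad W=G\mathbf X^{\mathsf T}\mathbf V/r .$$

We have $\|G\|\le1/\lambda$, and $\|W\|\le C/\sqrt\lambda$ by (5). Add one more neighbor $(x,v)$ and put $\ell=x^{\mathsf T}Gx/r$. The new matrices are

$$G_+=G-\frac{Gxx^{\mathsf T}G}{r(1+\ell)},\qquad W_+=W+\frac{Gx(v^{\mathsf T}-x^{\mathsf T}W)}{r(1+\ell)},\qquad\text{and}\quad G_+x=\frac{Gx}{1+\ell}.\tag{9}$$

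Both updates have rank one and norm $O(1)$. By the Poincaré inequality, $\operatorname{tr}G$, $\operatorname{tr}(HW)$ and $\operatorname{tr}(W^{\mathsf T}HW)$ have variance $O(r)$ for $\|H\|\le1$. Thus Lemma 2 applies to $(w,u,\nu)$, and it remains to compute $\mathbb EW$ and $\mathbb EWW^{\mathsf T}$.

(a) The Mecke formula gives $\mathbb EW=\alpha^{-1}\mathbb E[Gxv^{\mathsf T}/(1+\ell)]$. Here $\ell\le C/\lambda$. Also $I-\mathbf X^{\mathsf T}\mathbf X/(\lambda r)\preceq\lambda G\preceq I$, so $\|\lambda\mathbb EG-I\|\le C/\lambda$. By Cauchy–Schwarz, $\|\lambda\alpha\,\mathbb EW-\Gamma(x)\|\le C/\lambda$, which proves (a).

(b) By rotation we may take $O=I$. Put $\tau=\mathbb E\operatorname{tr}G/r$ and $\beta=1/(\alpha(1+\tau))$. By (3) and the variance bounds, the following hold in $L^1$:

$$\ell=\tau+o(1),\qquad\frac{x^{\mathsf T}Gv}r=\sqrt q\,\tau+o(1),\qquad\frac{\|v\|^2-x^{\mathsf T}Wv}r=1-\sqrt q\,\frac{\mathbb E\operatorname{tr}W}r+o(1).$$

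These scalars are bounded. When an identity below is tested against two unit vectors, they multiply a product of two linear forms in $(x,v)$, whose coefficient vectors have bounded norm and are independent of $(x,v)$. By (2), such a product contributes $o(1)$ on any event of probability $o(1)$. We may therefore replace each scalar by its deterministic value.

Expand each of $G\mathbf X^{\mathsf T}\mathbf X/r$, $W$, $G\mathbf X^{\mathsf T}\mathbf XG/r$, $GW^{\mathsf T}$ and $WW^{\mathsf T}=r^{-1}\sum_jGx_j(Wv_j)^{\mathsf T}$ as a single sum over neighbors. The Mecke formula and (9) give, up to $o(1)$,

$$\begin{aligned}
I-\lambda\mathbb EG&=\beta\,\mathbb EG,\\
\mathbb EW&=\beta\sqrt q\,\mathbb EG,\\
\mathbb EG-\lambda\mathbb EG^2&=\tfrac{\beta}{1+\tau}\,\mathbb EG^2,\\
\mathbb EGW^{\mathsf T}&=\tfrac{\beta\sqrt q}{1+\tau}\,\mathbb EG^2,\\
\mathbb EWW^{\mathsf T}&=\beta\sqrt q\,\mathbb EGW^{\mathsf T}+\tfrac{\beta(1-\beta\tau q)}{1+\tau}\,\mathbb EG^2 .
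\end{aligned}$$

The first line gives $\mathbb EG=\tau I$ and $(\lambda+\beta)\tau=1$. Substituting $\lambda=(1-q)/q$ shows that $\beta\tau$ solves (8). Hence $\beta\tau=q'$ and $\mathbb EW=q'\sqrt q\,I$, up to $o(1)$. The last three lines give

$$\mathbb EWW^{\mathsf T}=q'\,\frac{\beta q+1-q'q}{\lambda(1+\tau)+\beta}\,I+o(1)=qq'I+o(1),$$

because $1=q(1+\lambda)$ and $\lambda\tau=1-q'$.

Finally, $\|w/\sqrt{qq'}-u\|^2$ has mean $2(1-\sqrt{q'})r+o(r)$ and variance $O(r)$. It exceeds the stated bound with probability $O(1/r)$, and Markov's inequality finishes the proof. □

#### 4.4.2. Proof of Lemma 3

*Calibration.* We first specify step 4 of Algorithm 1. For each group $g$, put $\Gamma_g=\langle wu^{\mathsf T}\rangle_g$ and $S_g=\langle ww^{\mathsf T}\rangle_g$. By Lemma 8, $\Gamma_g^{-1}=O(1)$ and $q'\Gamma_g^{-1}S_g\Gamma_g^{-\mathsf T}\preceq I+o(1)$. In case (a) this holds with a constant $q'=q_0(\varepsilon)>0$.

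Embed $w_i$ in the $g$-th block of $\mathbb R^{Kr}$. The columns in $J_a$ are fresh for these vectors, so Lemma 6 estimates the block matrix $(\Gamma_g\Gamma_h^{\mathsf T})_{g,h}$ within $o(1)$. That matrix has rank $r$, and its nonzero eigenvalues are bounded below. Factoring the best positive semidefinite rank-$r$ approximation of the estimate therefore gives $\widehat\Gamma_g=\Gamma_gO^{\mathsf T}+o(1)$, with one orthogonal $O$ for all $g$. For $i\in g$, we return

$$x_i=\sqrt{q'}\,\widehat\Gamma_g^{-1}w_i+\big(I-q'\widehat\Gamma_g^{-1}S_g\widehat\Gamma_g^{-\mathsf T}\big)_+^{1/2}\nu_i,\tag{10}$$

where $(\cdot)_+$ is the positive part.

Each group is regular, with $\langle xx^{\mathsf T}\rangle_g=I+o(1)$ and $\langle xu^{\mathsf T}\rangle_g=\sqrt{q'}O+o(1)$. These moments agree across groups, so the union is regular and has quality $q'$. In case (b), (10) is a rotation of $w_i/\sqrt{qq'}$ up to $o(\sqrt r)$, uniformly in $i$. The last assertion of Lemma 8 thus persists, with $4$ in place of $3$.

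*Growth of the quality.* Round each $\alpha_i/(1-\varepsilon/8)$ up to a multiple $\bar\alpha_i$ of $\varepsilon/100$. Then $\bar\alpha_1+\bar\alpha_2<1$. There are finitely many possible pairs, so we may treat the pair as fixed. In each regression we thin the edges so that $\alpha=\bar\alpha_1$ for rows and $\alpha=\bar\alpha_2$ for columns. The quality starts at $q_0$ and evolves by $F_{\bar\alpha_1}$ and $F_{\bar\alpha_2}$ in alternation.

If $q'=F_{\bar\alpha_1}(q)$ and $q=F_{\bar\alpha_2}(q')$ with $q,q'\in(0,1)$, then (8) gives

$$(\bar\alpha_1+\bar\alpha_2)(1-qq')=\frac q{q'}+\frac{q'}q-q-q'\ge2-q-q'\ge1-qq',$$

which is impossible. So the composed map has no fixed point in $(0,1)$. It is continuous and exceeds $q$ near $0$, because $F_\alpha(q)\sim q/\alpha$. It therefore exceeds $q$ throughout $(0,1)$, in either order of composition, and the quality tends to $1$.

Choose a constant depth $T$ such that the qualities at depths $T$ and $T+1$ are at least $1-\eta$. Then put $K=\lceil16(T+2)/\varepsilon\rceil$, so that every submatrix used is large enough for Lemma 7. The choice is not circular, since $q_0$ depends only on $\varepsilon$.

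*Output.* Split the rows into $K$ groups. For each group $g$, run Algorithm 1 at depth $T$ with $g$ deleted, to get vectors $x^{(g)}_j$ of quality $q$ for all columns, with rotation $O_g$. Apply (1) to the rows of $g$, and set

$$\widehat v_j=x_j^{(1)},\qquad\widehat u_i=\langle x^{(1)}x^{(g)\mathsf T}\rangle\,w_i/\sqrt{qq'}\quad(i\in g).$$

The vectors $x^{(g)}-O_gv$ have second moment $2(1-\sqrt q)I+o(1)$. Hence $\langle x^{(1)}x^{(g)\mathsf T}\rangle$ is within $C\sqrt\eta$ of $O_1O_g^{\mathsf T}$.

By Lemma 8, the error $\Theta^0-(UO_1^{\mathsf T},VO_1^{\mathsf T})$ has operator norm at most $C\sqrt{\eta n}$. All but $2nr^{-3/4}=o(k)$ of its rows have norm at most $C\sqrt{\eta r}$, and the others have norm $O(\sqrt r)$. Its $\diamond$-norm is thus at most $C\sqrt\eta+o(1)$, which is below $\delta^2$ for small $\eta$.

The number of calls to Lemmas 6–8 is a constant. All of them succeed whp, and the running time is polynomial. □

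#### 4.4.3. Proof of Lemma 4

We first show that small sets of vertices span few edges.

**Lemma 9.** *Let $\beta\in(0,1]$ and $\kappa\ge Cr\beta$, with $\kappa-\log(1/\beta)\to\infty$. Whp, every $\theta$ with at most $\beta n$ nonzero rows satisfies*

$$\sum_{(i,j)\in\Xi}\min\{\|a_i\|,\|b_j\|\}\le\kappa\sum_x\|\theta_x\| .$$

*Proof.* A set of $s\le\beta n$ vertices spans more than $\kappa s$ edges with probability at most $(eps/\kappa)^{\kappa s}\le(s/(e\beta n))^{\kappa s}$. There are at most $(2en/s)^s$ such sets. The total probability is at most $\sum_{s\ge1}(2e^{1-\kappa}/\beta)^s=o(1)$. Apply the edge bound to the sets $\{x:\|\theta_x\|>t\}$ and integrate over $t$. □

Next, let $N_e$ be the multiplicity of entry $e$, and put

$$Z=\sup_{\|H\|_*\le1}\sum_e(N_e-p)|H_e| .$$

Symmetrization and contraction give $\mathbb EZ\le2\mathbb E\|(\epsilon_eN_e)_e\|$. For a matrix with i.i.d. centered entries, the expected operator norm is at most a constant times the expected largest row or column norm (Seginer, 2000). Hence $\mathbb EZ\le C\sqrt r$.

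Adding an edge $e$ increases $Z$ by at most $|H_e|$, where $H$ is the new maximizer. The two parts of Lemma 1 then give $\operatorname{Var}Z\le\mathbb E\max_eN_e\le C$. So whp, for all $H$,

$$\|H\|_\Xi\le\|H\|_1+\frac{C\|H\|_*}{n\sqrt r}.\tag{11}$$

Now take $\theta$ as in Lemma 4. Since $n^{-1}\sum_j|a_i^{\mathsf T}b_j|\le\|a_i\|\|b\|/\sqrt n$, we have $\|ab^{\mathsf T}\|_1\le C\eta|\theta|_1$.

Call a row of $\theta$ large if its norm exceeds $\eta\sqrt r$. There are at most $k$ large rows, and they split $ab^{\mathsf T}$ into four blocks. The small rows have total squared norm at most $\eta\sqrt r\,n|\theta|_1$, and all rows together at most $4R\sqrt r\,n|\theta|_1$. Each of the three blocks with a small factor therefore has nuclear norm at most $C\sqrt{\eta r}\,n|\theta|_1$. By (11), it contributes at most $C\sqrt\eta|\theta|_1$.

On the last block, $|a_i^{\mathsf T}b_j|\le4R\sqrt r\min\{\|a_i\|,\|b_j\|\}$. Lemma 9 with $\beta=2r^{-2/3}$ and $\kappa=r^{2/5}$ bounds its contribution by $Cr^{-1/10}|\theta|_1$. □

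#### 4.4.4. Proof of Lemma 5

By (5) and Cauchy–Schwarz, every $\theta$ satisfies

$$\|\mathcal T\theta\|_\Xi+\|\mathcal T\theta\|_1\le C|\theta|_1.\tag{12}$$

We prove two partial converses. The first uses the minimum degree, and the second uses the count of degrees of freedom.

**Lemma 10.** *There is $\beta_0=\beta_0(\varepsilon)>0$ such that, whp, every $\theta$ with at most $\beta_0n$ nonzero rows satisfies $|\theta|_1\le C\|\mathcal T\theta\|_\Xi$.*

*Proof.* We claim that at every vertex, after any $c_0r/2$ edges are deleted, the remaining neighbors satisfy $\sum_j|y^{\mathsf T}v_j|\ge cr\|y\|$ for all $y$.

Fix a set of $N\ge(1+c_0/2)r$ distinct neighbors. If a unit vector has sum at most $tN$, then by (5) some point of a $t$-net has sum at most $CtN$. By the volume of the $\ell_1$ ball, this has probability at most $(3/t)^r(Ct)^N$. There are at most $2^{Cr}$ such sets at each vertex, and $r\ge c\log n$. A small constant $t$ therefore proves the claim.

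Order the vertices by decreasing $\|\theta_x\|$, and let $k_x$ count the edges from $x$ to earlier vertices. On each edge, $(\mathcal T\theta)_{ij}=a_i^{\mathsf T}v_j+u_i^{\mathsf T}b_j$ has one term for each endpoint. Its absolute value is at least that of the earlier term minus that of the later one. By the claim and (5),

$$\sum_{e\in\Xi}|(\mathcal T\theta)_e|\ge\sum_x\|\theta_x\|\big(cr\,\mathbf 1\{k_x\le c_0r/2\}-C\sqrt{rk_x}\big)\ge\sum_x\|\theta_x\|\,(cr/2-C'k_x).$$

The sum $\sum_xk_x\|\theta_x\|$ is the left side of Lemma 9. Apply that lemma with $\kappa=cr/(4C')$ and a small constant $\beta_0$. □

**Lemma 11.** *For every fixed $\zeta>0$ there is $C_\zeta$ such that, whp, for all $\theta$, at most a fraction $\zeta$ of the $mn$ entries of $\mathcal T\theta$ exceed $C_\zeta\|\mathcal T\theta\|_\Xi$ in absolute value.*

*Proof.* Split $\Xi$ into independent Poisson samples $\Xi_1,\Xi_2$, where $\Xi_2$ receives a fraction $\varepsilon/8$ of the intensity. The ratios in (4) for $\Xi_1$ satisfy $\alpha_1'+\alpha_2'\le1-c$. Condition on $U$ and $V$.

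*Step 1: $\Xi_1$ controls almost all directions.* Write $(\mathcal T\theta)_e=\chi_e^{\mathsf T}\theta$. For $e=(i,j)$ we have $\chi_e=\chi_e'+\chi_e''$, where $\chi_e'$ is $v_j$ placed in block $i$ and $\chi_e''$ is $u_i$ placed in block $j$. Let $\mathbf J$ have rows $\chi_e$ for $e\in\Xi_1$. For fixed $\eta>0$, put

$$G=(\mathbf J^{\mathsf T}\mathbf J+\eta rI)^{-1},\qquad s_i=\operatorname{tr}G_{ii},\qquad t_j=\operatorname{tr}G_{jj},$$

where $G_{ii}$ and $G_{jj}$ are the diagonal blocks of row $i$ and column $j$.

Let $e=(i,j)$ be an independent uniform entry, and abbreviate $s=s_i$, $t=t_j$. By (3) for $U$ and $V$, we have $\chi_e'^{\mathsf T}G\chi_e'=s+o(1)$ and $\chi_e''^{\mathsf T}G\chi_e''=t+o(1)$ in $L^1$. The cross term $v_j^{\mathsf T}G_{ij}u_i$ has mean absolute value at most $Cr\|G\|_F/n=O(\sqrt{r/n})$. All these quantities are bounded by $C/\eta$.

Taking the trace of block $i$ in $G\mathbf J^{\mathsf T}\mathbf J=I-\eta rG$ gives

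$$\sum_{e\in\Xi_1,\ e\ni i}\chi_e'^{\mathsf T}G\chi_e\le r .$$

Multiply by $s_i$, sum over $i$, and apply the Mecke formula. Adding $e$ divides $G\chi_e$ by $1+\chi_e^{\mathsf T}G\chi_e$ and changes $s_i$ by at most $1/(\eta r)$. With the same argument for columns, we obtain

$$\mathbb E\frac{s^2}{\alpha_1'(1+s+t)}\le\mathbb Es+o(1),\qquad\mathbb E\frac{t^2}{\alpha_2'(1+s+t)}\le\mathbb Et+o(1).$$

Put $\ell=s+t$. We have $s^2/\alpha_1'+t^2/\alpha_2'\ge\ell^2/(\alpha_1'+\alpha_2')$ and $\ell^2/(1+\ell)\ge\ell-1$. Adding the two inequalities therefore gives

$$(1-\alpha_1'-\alpha_2')\,\mathbb E\ell\le1+o(1).$$

Thus $\mathbb E\operatorname{tr}G\le Cn$ for large $n$, with $C$ independent of $\eta$. By the Poincaré inequality, $\operatorname{Var}\operatorname{tr}G=O(n/r)$. So whp the eigenvectors of $\mathbf J^{\mathsf T}\mathbf J$ with eigenvalue at most $\eta r$ span a space $\mathcal N$ of dimension at most $2\eta r\operatorname{tr}G\le C\eta nr$.

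*Step 2: $\Xi_2$ controls the rest.* By homogeneity it suffices to treat $\|\mathcal T\theta\|_\Xi\le1$. Let $\mathbf J^\dagger$ be the pseudoinverse of $\mathbf J$ truncated to $\mathcal N^\perp$, so that $\|\mathbf J^\dagger\|\le(\eta r)^{-1/2}$. Let $S\subset\Xi_1$ index the $\lceil\eta nr\rceil$ coordinates of $\mathbf J\theta$ that are largest in absolute value. The others are at most $C/\eta$. Hence $\theta=\theta_1+\theta_2$, where

$$\theta_1\in\mathcal N+\mathbf J^\dagger\mathbb R^S,\qquad\theta_2=\mathbf J^\dagger(\mathbf J\theta)_{S^c},\qquad|\theta_2|_1\le C\eta^{-3/2}.$$

By (12), both $\|\mathcal T\theta_1\|_\Xi$ and $\|\mathcal T\theta_2\|_1$ are at most $C\eta^{-3/2}$.

The spaces $\mathcal N+\mathbf J^\dagger\mathbb R^S$ are independent of $\Xi_2$. There are at most $\exp(C\eta\log(e/\eta)nr)$ of them. For each one, the sets $\{e:|(\mathcal T\theta_1)_e|>y\}$, over all $\theta_1$ in the space and all $y>0$, have VC dimension at most $C\eta nr$.

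Given its size, which is whp at least $cnr$, the sample $\Xi_2$ is i.i.d. uniform. For small $\eta=\eta(\zeta,\varepsilon)$, the VC inequality and a union bound show that every such set has density within $\zeta/4$ of its frequency in $\Xi_2$.

Take $y=C\eta^{-3/2}/\zeta$. By Markov's inequality, $|\mathcal T\theta_1|>y$ on at most a fraction $\zeta/4$ of $\Xi_2$, hence on at most a fraction $\zeta/2$ of all entries. Also $|\mathcal T\theta_2|>y$ on at most a fraction $\zeta/2$ of all entries. This proves the lemma with $C_\zeta=2y$. □

*Proof of Lemma 5.* We choose small constants $\gamma$, $\zeta$ and $\delta$, in this order. Call $Q$ *admissible* if $\|Q-I\|\le\gamma\delta$. For small $\gamma$, every admissible $Q$ has $\Theta^*\cdot Q^{-1}\in\mathcal C$.

Put $\theta^Q=\Theta'\cdot Q-\Theta^*$, and let $\Delta$ be the minimum of $|\theta^Q|_1$ over admissible $Q$. Since $|\Theta'-\Theta^*\cdot Q^{-1}|_1\le2|\theta^Q|_1$, it suffices to bound $\Delta$ by a constant times $f=f(\Theta)$.

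Let $E=A'B'^{\mathsf T}-M$. For each admissible $Q$, write $\theta^Q=(a,b)$. By Lemma 4, for large $n$,

$$E=\mathcal T\theta^Q+ab^{\mathsf T},\qquad\|ab^{\mathsf T}\|_\Xi+\|ab^{\mathsf T}\|_1\le C\sqrt\delta\,|\theta^Q|_1 .\tag{13}$$

Apply this to the minimizing $Q$. By Lemma 11 and Markov's inequality, all but a fraction $2\zeta$ of the entries of $E$ have absolute value at most

$$y=C_\zeta'(f+\sqrt\delta\,\Delta).$$

Call the other entries exceptional. Let $I$ and $J$ be the sets of rows and columns in which at most a fraction $\sqrt\zeta$ of the entries is exceptional. They omit at most $4\sqrt\zeta\,n$ vertices. By (2), any $4\sqrt\zeta\,n$ rows of $\Theta^*$ form a matrix of norm at most $\omega\sqrt n$, where $\omega\to0$ as $\zeta\to0$.

Now choose $Q=V_J^+B_J'$. Since $\widehat V^{\mathsf T}(B'-\widehat V)=0$,

$$V_J^{\mathsf T}(B'-V)_J=\widehat V^{\mathsf T}(\widehat V-V)+(V-\widehat V)^{\mathsf T}(B'-V)-V_{J^c}^{\mathsf T}(B'-V)_{J^c}.$$

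Hence $\|Q-I\|\le C(\delta^2+\omega\delta)$, and $Q$ is admissible for small $\zeta$ and $\delta$.

Let $\theta=\theta^Q=(a,b)$, and let $\bar\theta$ be its restriction to the vertices in $I$ and $J$. By the choice of $Q$, we have $V_J^{\mathsf T}b_J=0$. The two terms of $\mathcal T\theta$ are therefore orthogonal on $I\times J$, which gives

$$\|(\mathcal T\theta)_{I\times J}\|_F^2\ge cn\|\bar\theta\|_F^2 .$$

Each row and column of $I\times J$ has at most $\sqrt\zeta\,n$ exceptional entries. These contribute at most $2\omega^2n\|\bar\theta\|_F^2$ to the left side. By (13) and $\|b\|\le C\delta\sqrt n$, the other entries contribute at most $2n^2y^2+C\delta^2n\|\bar\theta\|_F^2$. For small $\zeta$ and $\delta$, it follows that $\|\bar\theta\|_F^2\le Cny^2$, and so $|\bar\theta|_1\le Cy$.

The remainder $\theta-\bar\theta$ has at most $4\sqrt\zeta\,n\le\beta_0n$ nonzero rows. Lemma 10, (12) and (13) give

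$$|\theta-\bar\theta|_1\le C\big(f+\sqrt\delta\,|\theta|_1+y\big).$$

Combining the last two bounds, we obtain

$$\Delta\le|\theta|_1\le C_\zeta''(f+\sqrt\delta\,\Delta).$$

The constant $C_\zeta''$ does not depend on $\delta$. For small $\delta$ we conclude that $\Delta\le2C_\zeta''f$. □
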